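# ISI Sparse Channel Estimation by Warm-Started SL0-LMS with BPSK Training: Comparison with LMS Without the Independence Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Niazadeh et al. proved that the smoothed $l_0$ Least Mean Square algorithm (SL0-LMS) is never worse than LMS. Their proof needs the independence assumption and a smoothness factor larger than every channel tap. We remove both hypotheses. We treat $M$-tap channels with persistently exciting $\pm1$ training, white Gaussian noise of known variance and step size $\mu\le 1/M$. The penalty is switched on after a warm-up whose length is logarithmic in a bound on the initial error.

First, we give a sufficient condition and a necessary condition for a weak penalty of any fixed smoothness to lower the mean square deviation at every later iteration. For cyclically symmetric training, such a guarantee is possible on all $\alpha$-sparse channels if and only if $\alpha/M<1/(1+2e^{-3/2})\approx0.691$. Second, for $\alpha\le M/8$, $M\ge128$ and nonzero taps far enough above the noise, a stronger penalty also wins at every later iteration, and its steady-state deviation is at most $(\sqrt\alpha+3)^2/M$ times that of LMS. For small enough $\alpha/M$, a pulsed penalty needs no lower bound on the taps. At the end of each pulse it attains the ratio $\alpha/M$, up to logarithms and a factor depending on the excitation.

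*Keywords:* Channel Estimation, Adaptive Filters, Smoothed $l_0$ Norm, Independence Assumption, Mean Square Deviation

## 1. Introduction

Multipath and underwater channels often produce Inter Symbol Interference (ISI) through a long impulse response with few nonzero taps. An adaptive estimator can exploit this by adding to the LMS update a term that attracts small taps to zero. Examples are ZA-LMS and RZA-LMS [2], and the SL0-LMS of Niazadeh, Hamidi Ghalehjegh, Babaie-Zadeh and Jutten [1], which uses the smoothed $l_0$ norm of [3]. The attraction reduces noise but introduces bias. One therefore wants to know when the Mean Square Deviation (MSD) is really smaller than that of LMS.

The closest results are [1, Theorem 2.1] and the theorems of Chen, Gu and Hero [4]. For convex penalties and white input, [4] compares the two filters at every iteration, under the independence assumption. For correlated input it compares only one step taken from a common point. The theorem of [1] also assumes independence, and makes the smoothness factor so large that the penalty is convex on the relevant set. Neither paper quantifies the gain. The independence assumption fails for a tapped delay line, whose consecutive regressors share $M-1$ symbols.

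Quantitative formulas are available for $l_0$-LMS [5] and for a linearized Bregman filter [6], but they rest on further approximations. The recent analysis in [7] still assumes independent regressors. Shen, Zhang and Zhou [8] treat a different sparse algorithm with dependent data. Their regressors are martingale differences, which excludes a delay line.

Three questions are left open in [1]: a proof for the small fixed smoothness factor that performs best in its experiments, necessary conditions for improvement, and operation without knowledge of the sparsity. This work addresses all three for the warm-started algorithm, with no independence assumption. Convexity is replaced by a condition on the Laplacian of the penalty, and the gain is quantified.

Several ingredients are borrowed. With $\pm1$ regressors, one isotropic Gaussian law is preserved by every LMS step. This is an elementary form of the energy conservation and $H^\infty$ properties of LMS [9, 10]. The Laplacian arises from Stein's identity [11]. An approximate balance between zero and nonzero taps already appears in [2], and a warm start is used in [7].

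Section 2 states the results, and Section 3 evaluates their constants for specific training sequences. All longer proofs are in the Appendix.

## 2. Adaptive ISI Sparse Channel Estimation

Let $\mathbf f\in\mathbb R^M$, $M\ge2$, be the channel. The receiver observes

$$d(n)=\mathbf f^T\mathbf u(n)+v(n),\qquad \mathbf u(n)\in\{\pm1\}^M. \tag{1}$$

For a delay line, $\mathbf u(n)=[u(n),\dots,u(n-M+1)]^T$. The letter $C$ denotes absolute constants.

### 2.1. Review of SL0-LMS

Let $g_\sigma(\mathbf w)=\sum_i(1-e^{-w_i^2/2\sigma^2})$, and let $\psi(t)=te^{-t^2/2\sigma^2}$ act entrywise. SL0-LMS with weight $\rho_n=\kappa_n\sigma^2$ is

$$\mathbf w(n+1)=\mathbf w(n)+\mu\big(d(n)-\mathbf w(n)^T\mathbf u(n)\big)\mathbf u(n)-\kappa_n\psi(\mathbf w(n)). \tag{2}$$

Let $\mathbf w'(n)$ be LMS, that is (2) with $\kappa_n=0$, started from the same deterministic $\mathbf w(0)$. Put

$$D_n=E\|\mathbf w(n)-\mathbf f\|^2,\qquad D_n'=E\|\mathbf w'(n)-\mathbf f\|^2 .$$

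Theorem 2.1 of [1] gives $D_n\le D'_n$ for $\|\mathbf f\|_0\le\alpha$. Besides independence, it requires

$$\sigma_n\ge\max\{\|\mathbf w(n)\|_\infty,\|\mathbf f\|_\infty\},\qquad \rho_n=0\ \text{ unless }\ g_{\sigma_n}(\mathbf w(n))>\alpha. \tag{3}$$

These conditions are very restrictive. The first implies

$$g_{\sigma_n}(\mathbf w(n))\le\alpha(1-e^{-1/2})+\|\mathbf w(n)-\mathbf f\|^2/2\sigma_n^2 .$$

Hence $\rho_n>0$ is permitted only when $\|\mathbf w(n)-\mathbf f\|^2>2e^{-1/2}\|\mathbf f\|^2$, that is, when the estimate is worse than the zero vector.

### 2.2. Assumptions

Write $A_n=I-\mu\mathbf u(n)\mathbf u(n)^T$ and $\Phi_{n,t}=A_{n-1}\cdots A_t$, with $\Phi_{n,n}=I$. The following hold throughout.

**(A1)** The noise is i.i.d. $N(0,\sigma_v^2)$, with $\sigma_v>0$, and is independent of the input process. The step size satisfies $0<\mu\le1/M$.

**(A2)** The input is exciting: there is an integer $L$ such that, for all $n\ge0$,

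$$E\{\Phi_{n+L,n}^T\Phi_{n+L,n}\mid \mathbf u(0),\dots,\mathbf u(n-1)\}\preceq I/4. \tag{4}$$

**(A3)** We have $\|\mathbf w(0)-\mathbf f\|\le B$. The factor $\sigma>0$ is fixed, and the $\kappa_n$ are deterministic, with $\kappa_n=0$ for $n<n_0$.

The input may be correlated, periodic or deterministic. Condition (4) only says that LMS itself converges exponentially. Define

$$\tau=\mu L,\quad \beta=2-\mu M,\quad c=\frac{\mu\sigma_v^2}{\beta},\quad \epsilon_0=2^{-\lfloor n_0/L\rfloor}\sqrt{1+\frac{B^2}{Mc}}. \tag{5}$$

We shall see that $D'_n\to Mc$ and that $\tau\ge1/3$. Clearly $D_n=D'_n$ for $n\le n_0$.

### 2.3. When SL0-LMS Improves on LMS

Let $s^2=\sigma^2+c$, $\phi(t)=(1-t^2)e^{-t^2/2}$ and $\phi_i=\phi(f_i/s)$, with positive and negative parts $\phi_i^\pm$. Set

$$\Delta=\frac1M\sum_i\phi_i,\qquad \Delta_\Gamma=\frac1M\sum_i(\phi_i^+-\Gamma\phi_i^-). \tag{6}$$

Thus $\Delta$ is a positive multiple of the Laplacian of $g_s$ at $\mathbf f$. The number $\Gamma$ measures how unevenly the input treats the taps:

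$$\Gamma=\sup_{n>n_0\ge0}\ \max_{i,k}\frac{\omega_i}{\omega_k},\qquad \omega_i=\sum_{t=n_0}^{n-1}E\,[\Phi_{n,t+1}^T\Phi_{n,t}]_{ii}. \tag{7}$$

The Appendix shows that $\omega_i>0$ and $1\le\Gamma\le144\tau$ for every input.

**Theorem 2.1.** *Assume (A1)–(A3), and let $\kappa_n=\kappa>0$ for $n\ge n_0$.*

*(a) If $\Delta_\Gamma\ge\eta>0$ and*

$$\kappa L+\epsilon_0\le\frac{\eta\,c\,\sigma^3}{576\,\tau s^5}, \tag{8}$$

*then for every $n>n_0$,*

$$D_n\le D_n'-\frac{\eta\,\sigma^3}{144\,\tau s^3}\,\kappa\min\{n-n_0,2L\}\,Mc. \tag{9}$$

*(b) If $\Delta<0$ and $\epsilon_0<|\Delta|c\sigma^3/(4s^5)$, then $D_{n_0+1}>D'_{n_0+1}$, whatever $\kappa$ is.*

*(c) Suppose $\kappa L<|\Delta|c\sigma^3/(7s^5)$, with $n_0$ and $B$ arbitrary. Consider the time-averaged excess error*

$$\frac1N\sum_{n<N}E\big(\mathbf u(n)^T(\mathbf w(n)-\mathbf f)\big)^2 .$$

*All its limit points lie strictly below the LMS limit $Mc$ if $\Delta>0$, and strictly above it if $\Delta<0$.*

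Call a sparsity level $\alpha\in\{0,\dots,M\}$ *safe* if, for every $B$, some constant $\kappa>0$ has the following property. For all large enough $n_0$, we have $D_n\le D_n'$ for all $n$ and all $\mathbf f$ with $\|\mathbf f\|_0\le\alpha$ and $\|\mathbf f-\mathbf w(0)\|\le B$.

**Corollary 2.2.** *Assume (A1) and (A2), and fix any $\sigma>0$. The level $\alpha$ is safe if $\alpha/M<1/(1+2\Gamma e^{-3/2})$. It is not safe if*

$$\alpha/M>\theta^*=\frac1{1+2e^{-3/2}}=0.6914\ldots$$

*In particular, when $\Gamma=1$, it is safe if and only if $\alpha/M<\theta^*$.*

*Proof.* We have $\phi(0)=1$ and $\min\phi=\phi(\sqrt3)=-2e^{-3/2}$. So every $\alpha$-sparse channel has $\Delta_\Gamma\ge1-(1+2\Gamma e^{-3/2})\alpha/M$, and part (a) gives the first claim. A channel with $\alpha$ taps equal to $\sqrt3\,s$ and the rest zero has $\Delta=1-\alpha/(M\theta^*)$, and part (b) gives the second. The case $\alpha/M=\theta^*$ cannot occur, since $\theta^*$ is irrational. ∎

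*Remark 1.* In the regime $\sigma\ge\|\mathbf f\|_\infty$ of (3), every $\phi_i$ is positive. Part (a) then applies for every exciting input, with no sparsity at all. When $\Gamma=1$, one parameter choice serves all channels in the ball with at most $0.69M$ nonzero taps, so the actual sparsity need not be known.

*Remark 2.* Take $\sigma^2=c$, and let $\kappa L$ and $\epsilon_0$ use at least half and at most half of the budget in (8), respectively. Then (9) removes a fraction at least $\eta^2/(C\tau^2)$ of the steady-state MSD, at every signal-to-noise ratio.

*Remark 3.* The warm-up cannot simply be dropped. If $n_0=0$, $\mathbf w(0)=\mathbf f/2\ne0$ and the input is white, then

$$D_1-D_1'=\kappa(1-\mu)\psi(\mathbf f/2)^T\mathbf f+\kappa^2\|\psi(\mathbf f/2)\|^2>0 .$$

### 2.4. By How Much SL0-LMS Improves on LMS

Condition (8) keeps the penalty weak. For sparse channels it can be made much stronger.

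**Theorem 2.3.** *Assume (A1)–(A3), with $\|\mathbf f\|_0\le\alpha$ and $1\le\alpha\le M/8$. Suppose that $16\mu\le\kappa_n\le\bar\kappa\le1/2$ for $n\ge n_0$, and that any $L$ consecutive $\kappa_n$ sum to at most $m$. Put $G=64m^2$, and let $k$ be the number of weak taps, meaning those with $0<|f_i|<2\sigma^2/\sqrt c$. Suppose that, for some $0<\varepsilon\le1/25$,*

$$\epsilon_0\le\mu\varepsilon,\qquad \sigma\ge16G\sqrt{c\ln(48G/\varepsilon)},\qquad 8G\sigma\sqrt k\le\varepsilon\sqrt{Mc}. \tag{10}$$

*Then, for every $n>n_0$,*

$$D_n<D_n'\qquad\text{and}\qquad D_n\le(\sqrt{R_n}+\varepsilon)^2Mc .$$

*Here $R_{n_0}=1$ and, with $b=\beta-\bar\kappa$,*

$$R_{n+1}=R_n-\frac{b\kappa_n}{2}(R_n-r_n),\qquad r_n=\frac{\alpha/M+2\mu/\kappa_n}{1-\bar\kappa}. \tag{11}$$

**Corollary 2.4.** *Assume (A1)–(A3), $M\ge128$, $\|\mathbf f\|_0\le\alpha$ and $1\le\alpha\le M/8$. In each case below, take $n_0$ such that $\epsilon_0\le\mu\varepsilon$. Then $D_n<D'_n$ for all $n>n_0$, and the stated bound holds.*

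*(i) (Constant penalty.) Take $\kappa_n=1/(2\sqrt\alpha)$, $m=L/(2\sqrt\alpha)$ and $\varepsilon=1/(25\sqrt M)$, and let $\sigma$ equal its lower bound in (10). If there are no weak taps, then*

$$\limsup_{n\to\infty}\frac{D_n}{D_n'}\le\frac{(\sqrt\alpha+3)^2}{M}.$$

*(ii) (Pulsed penalty, no lower bound on the taps.) Let $\chi=(\alpha/M)(\tau+\ln(M/\alpha))^9$ be below a suitable absolute constant, and put $p=\lceil8\ln(M/\alpha)\rceil$. For $n\ge n_0$, take $\kappa_n=1/2$ in pulses of $p$ iterations separated by at least $L$ iterations, and $\kappa_n=16\mu$ otherwise. Take*

$$m=16\tau+p/2,\qquad \sigma=16G\sqrt{c\ln(48GM/\alpha)},\qquad \varepsilon=8G\sigma\sqrt{\alpha/(Mc)}.$$

*Then $D_n\le C\chi D_n'$ at the end of every pulse.*

*Proof.* In (i), $16\mu\le\kappa_n$ because $M\ge128$ and $\alpha\le M/8$. The sequence $R_n$ converges to the constant $r_n$, and

$$r_n\le(\alpha+4\sqrt\alpha)(1+1/\sqrt\alpha)/M\le(\sqrt\alpha+5/2)^2/M .$$

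Since $D_n'\to Mc$, the bound follows.

In (ii), $\alpha/M\le\varepsilon$ and $\varepsilon^2\le C\chi$. So $\varepsilon\le1/25$, and (10) holds because $k\le\alpha$. At the end of a pulse,

$$R_n\le2(\alpha/M+4\mu)+(7/8)^p\le11\alpha/M .$$

Finally, $D'_n\ge(1-\epsilon_0)^2Mc$ by (15) below. ∎

*Remark 4.* In (i), the threshold $2\sigma^2/\sqrt c$ is proportional to $\sigma_v$. So every fixed $\alpha$-sparse channel has no weak taps once the noise is small enough. The leading term $\alpha c$ of the resulting MSD is the error that LMS makes on $\alpha$ taps alone. The constants in (10) are large and have not been optimized.

## 3. Training Sequences

**Proposition 3.1.** *Let $0<\mu\le1/M$.*

*(i) Condition (A2) holds if, for some $T$, any $T$ consecutive regressors span $\mathbb R^M$ with conditional probability, given the past, bounded away from zero.*

*(ii) Suppose (A2) holds and the law of the input is unchanged when the entries of all regressors are shifted cyclically by one place. Then $\Gamma=1$.*

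*(iii) For a delay line fed with i.i.d. equiprobable symbols, (A2) holds with*

$$\tau\le C(1+\mu M\ln M),\qquad \Gamma\le1+C\tau\sqrt{\mu M}.$$

*Remark 5.* The training signal described in [1] is a random block of length $M$, repeated periodically. Draw the block uniformly among those with a nonsingular circulant matrix, which exist for $M\ge3$. A delay of one symbol shifts all regressors cyclically, so (i) and (ii) apply. The threshold $\theta^*$ is then exact, for every such $M$ and every $\mu\le1/M$. It is also exact for independent uniform regressors, where $E\Phi_{L,0}^T\Phi_{L,0}=(1-\mu\beta)^LI$ allows $\tau\le2$.

*Remark 6.* For the i.i.d. delay line, Corollary 2.2 only brackets the MSD threshold. By (iii), the bracket closes as $\mu M\ln M\to0$. The criterion for the excess error in Theorem 2.1(c) does not involve $\Gamma$ at all.

## 4. Conclusion

We have compared SL0-LMS with LMS at every iteration, without the independence assumption and for nonconvex penalties. The comparison gives necessary and sufficient conditions, which yield an exact sparsity threshold for cyclically symmetric training. Under the conditions of Corollary 2.4, it also gives MSD ratios close to $\alpha/M$.

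Unlike the rule of [1], our parameter choices use the noise variance, an excitation constant and a warm-up, and they require $\mu\le1/M$. The exact MSD threshold for the i.i.d. delay line with $\mu M$ of order one remains open.

## Appendix

### A. Preliminaries

Write $\|\mathbf x\|_E=(E\|\mathbf x\|^2)^{1/2}$. Since $\|\mathbf u(n)\|^2=M$, we have $A_n^2=I-\mu\beta\,\mathbf u(n)\mathbf u(n)^T$, with $\beta\ge1$.

More generally, let $0\preceq K\preceq\bar\kappa I$ with $\bar\kappa\le1/2$, and put $b=\beta-\bar\kappa\ge1/2$. The matrix $H=\mu\mathbf u(n)\mathbf u(n)^T+K$ satisfies $0\preceq H\preceq(2-b)I$, so

$$(A_n-K)^2=(I-H)^2\preceq I-b\mu\,\mathbf u(n)\mathbf u(n)^T-bK. \tag{12}$$

Hence the matrix $[A_n-K,\ \sqrt{b\mu}\,\mathbf u(n)]$ has norm at most 1. For all $\mathbf p$ and $\nu$, this gives

$$\|(A_n-K)\mathbf p+\mu\nu\,\mathbf u(n)\|^2\le\|\mathbf p\|^2+\mu\nu^2/b. \tag{13}$$

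**A stationary copy of LMS.** Let $\boldsymbol\zeta(0)\sim N(0,cI)$ be independent of the input and the noise, and set

$$\boldsymbol\zeta(n+1)=A_n\boldsymbol\zeta(n)+\mu v(n)\mathbf u(n).$$

We have $cA_n^2+\mu^2\sigma_v^2\mathbf u(n)\mathbf u(n)^T=cI$. Therefore, *conditionally on the entire input*, $\boldsymbol\zeta(n)\sim N(0,cI)$ for every $n$.

Let $\mathcal F_n$ be generated by $\boldsymbol\zeta(0)$ and the inputs and noise before time $n$. By (A1), condition (4) also holds given $\mathcal F_n$. So for $\mathcal F_t$-measurable $\mathbf p$,

$$\|\Phi_{n,t}\mathbf p\|_E\le2^{-\lfloor(n-t)/L\rfloor}\|\mathbf p\|_E. \tag{14}$$

In particular,

$$\mathbf w'(n)-\mathbf f=\boldsymbol\zeta(n)+\mathbf q(n),\qquad \|\mathbf q(n)\|_E\le\epsilon_0\sqrt{Mc}\quad(n\ge n_0), \tag{15}$$

where $\mathbf q(n)=\Phi_{n,0}(\mathbf w(0)-\mathbf f-\boldsymbol\zeta(0))$. Also $\|\mathbf q(n)\|_E\to0$, so $D_n'\to Mc$.

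**The weights.** Put $J=\min\{n-n_0,2L\}$, and note that $\sum_{l<n-n_0}2^{-\lfloor l/L\rfloor}\le J$. We claim that

$$\tau\ge1/3,\qquad J/(144\tau)\le\omega_i\le J. \tag{16}$$

Let $\mathbf p_t=\Phi_{n,t}\mathbf e_i$, where $\mathbf e_i$ is a coordinate vector. Then $\omega_i=\sum_tE\,\mathbf p_{t+1}^T\mathbf p_t$, and the upper bound follows from (14).

For the lower bound, observe that

$$\|\mathbf p_{t+1}-\mathbf p_t\|^2=\mu^2\|\Phi_{n,t+1}\mathbf u(t)\|^2=\frac\mu\beta\big(\|\Phi_{n,t+1}\|_F^2-\|\Phi_{n,t}\|_F^2\big).$$

The sum of these over $t$ is at most $\mu M/\beta\le1=\|\mathbf p_n\|^2$. Polarization then gives

$$\omega_i\ge\frac12\sum_{t=n_0}^{n-1}E\|\mathbf p_t\|^2 .$$

Now let $a=\|\mathbf p_{n-l}\|$, and put $o_t=\mathbf u(t)^T\Phi_{t,n-l}\mathbf e_i$ for $n-l\le t<n$. Then $\mu\beta\sum o_t^2=1-a^2$, and the $i$-th entry of $\mathbf p_{n-l}$ is at least $1-\mu\sum|o_t|$. Hence $1-a\le\sqrt{\mu l(1-a^2)}$, which gives

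$$a\ge\frac{1-\mu l}{1+\mu l}.$$

For $l=L$, comparison with (4) gives $\tau\ge1/3$. For $l\le1/(2\mu)$ we get $a\ge1/3$. The number of such $l$ in $\{1,\dots,n-n_0\}$ is at least $\min\{n-n_0,1/(4\mu)\}\ge J/(8\tau)$. This proves (16).

### B. Proof of Theorem 2.1

We use $|\psi|\le\sigma$ and $|\psi'|\le1$. For $\zeta\sim N(0,c)$,

$$Ee^{-(f+\zeta)^2/2\sigma^2}=(\sigma/s)e^{-f^2/2s^2}.$$

Differentiating twice in $f$ gives $E\psi'(f+\zeta)=(\sigma/s)^3\phi(f/s)$. Stein's identity states that $E\,\zeta h(\zeta)=c\,Eh'(\zeta)$ for smooth $h$ with bounded derivative. So for any matrix $W$ determined by the input,

$$E\,\psi(\mathbf f+\boldsymbol\zeta(t))^TW\boldsymbol\zeta(t)=c(\sigma/s)^3\sum_i\phi_i\,EW_{ii}. \tag{17}$$

**(a)** Let $\mathbf z(n)=\mathbf w'(n)-\mathbf w(n)$. Then

$$\mathbf z(n)=\kappa\sum_{t=n_0}^{n-1}\Phi_{n,t+1}\psi(\mathbf w(t)).$$

Define $\mathbf z^0(n)$ by the same sum, with $\mathbf f+\boldsymbol\zeta(t)$ in place of $\mathbf w(t)$. These two arguments differ by $\mathbf q(t)-\mathbf z(t)$. So (14) and (15) give

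$$\|\mathbf z(n)\|_E\le\kappa J\sigma\sqrt M,\qquad \|\mathbf z(n)-\mathbf z^0(n)\|_E\le\kappa J\sqrt M\,(2\kappa L\sigma+\epsilon_0\sqrt c).$$

With all vectors taken at time $n$,

$$D_n'-D_n=2E\,\boldsymbol\zeta^T\mathbf z^0+2E\,\boldsymbol\zeta^T(\mathbf z-\mathbf z^0)+2E\,\mathbf q^T\mathbf z-E\|\mathbf z\|^2 .$$

By Cauchy–Schwarz, the last three terms total in absolute value at most

$$2\kappa JM\big[\kappa L(2\sigma\sqrt c+\sigma^2)+\epsilon_0(c+\sigma\sqrt c)\big]\le4\kappa JMs^2(\kappa L+\epsilon_0).$$

Given the input, $\boldsymbol\zeta(n)-\Phi_{n,t}\boldsymbol\zeta(t)$ is centered and independent of $\boldsymbol\zeta(t)$. Applying (17) with $W=\Phi_{n,t+1}^T\Phi_{n,t}$, we obtain

$$\Big|D_n'-D_n-2\kappa c(\sigma/s)^3\sum_i\omega_i\phi_i\Big|\le4\kappa JMs^2(\kappa L+\epsilon_0). \tag{18}$$

By (7) and (16),

$$\sum_i\omega_i\phi_i\ge M\Delta_\Gamma\min_i\omega_i\ge MJ\eta/(144\tau).$$

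Under (8), the right side of (18) is at most half of the resulting lower bound on the main term. This proves (9).

**(b)** Put $\mathbf x(n)=\mathbf w(n)-\mathbf f$ and $\mathcal E_n=E(\mathbf u(n)^T\mathbf x(n))^2$. Squaring (2) gives, for $n\ge n_0$,

$$D_{n+1}=D_n+\mu\beta(Mc-\mathcal E_n)-2\kappa X_n+\kappa^2E\|\psi(\mathbf w(n))\|^2, \tag{19}$$

where $X_n=E\,\psi(\mathbf w(n))^TA_n\mathbf x(n)$. The diagonal entries of $A_n$ all equal $1-\mu\ge1/2$. So (17) gives

$$\big|X_n-(1-\mu)c(\sigma/s)^3M\Delta\big|\le\sqrt M(\sigma+\sqrt c)\,\|\mathbf x(n)-\boldsymbol\zeta(n)\|_E. \tag{20}$$

At $n=n_0$, the right side is at most $2Ms^2\epsilon_0$, and so $X_{n_0}<0$. The two filters coincide at time $n_0$. Hence (19) gives $D_{n_0+1}-D'_{n_0+1}\ge-2\kappa X_{n_0}>0$.

**(c)** We have $\|\mathbf x(n)-\boldsymbol\zeta(n)\|_E\le2\kappa L\sigma\sqrt M+o(1)$, so $D_n$ is bounded. Average (19) over $n$ and use (20). Every limit point $\mathcal E$ of the averages satisfies

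$$\big|\mu\beta(Mc-\mathcal E)-2\kappa(1-\mu)c(\sigma/s)^3M\Delta\big|\le4\kappa^2LM\sigma(\sigma+\sqrt c)+\kappa^2M\sigma^2\le7\kappa^2LMs^2 .$$

Taking $\kappa=0$ gives the LMS limit $Mc$. Under the stated condition, $Mc-\mathcal E$ has the sign of $\Delta$. ∎

### C. Proof of Theorem 2.3

Put $S_n=\min\{1,\sum_{t=n_0}^{n-1}\kappa_t\}$, so that $S_n\ge16\mu$ for $n>n_0$. Note that $m\ge16\tau>1$. Set

$$\delta=\frac1{4G},\qquad \ell=\frac{\delta\sigma}{\sqrt c},\qquad \bar c=\frac{\mu\sigma_v^2}{b}.$$

Then $c\le\bar c\le c/(1-\bar\kappa)\le2c$. Also (10) gives $\ell\ge1$ and $e^{-\ell^2/16}\le\varepsilon/(48G)$.

**Step 1: a reference filter that knows the support.** Let $\tilde\psi$ be the $C^1$ function that equals $\psi$ on $[-\sigma/2,\sigma/2]$ and is affine on each side of this interval. It is odd, and $1/2\le\tilde\psi'\le1$. Let $Q$ project onto the zero taps of $\mathbf f$. Define $\boldsymbol\xi(n_0)=\boldsymbol\zeta(n_0)$ and

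$$\boldsymbol\xi(n+1)=A_n\boldsymbol\xi(n)-\kappa_nQ\tilde\psi(\boldsymbol\xi(n))+\mu v(n)\mathbf u(n).$$

Condition on the input. Then $\boldsymbol\xi(n)$ is an odd function of the independent standard Gaussian variables $\boldsymbol\zeta(n_0)/\sqrt c$ and $v(t)/\sigma_v$, $n_0\le t<n$. Applying (13) to the difference of two solutions shows that this function is $\sqrt{\bar c}$-Lipschitz.

A centered $\sqrt{\bar c}$-Lipschitz function of a standard Gaussian vector has variance at most $\bar c$. It exceeds $t$ in absolute value with probability at most $2e^{-t^2/2\bar c}$ [12, Theorems 3.20 and 5.6]. Integrating this tail gives

$$E\xi_i^2\le\bar c,\qquad E\,\xi_i^2\mathbf 1\{|\xi_i|>\delta\sigma\}\le c(2\ell^2+8)e^{-\ell^2/4}\le16c\,e^{-\ell^2/8}. \tag{21}$$

Let $V_n=E\|\boldsymbol\xi(n)\|^2$. We can write $\kappa_nQ\tilde\psi(\boldsymbol\xi)=K\boldsymbol\xi$ with $\kappa_nQ/2\preceq K\preceq\kappa_nQ$. By (12) and (21),

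$$V_{n+1}\le V_n-\frac{b\kappa_n}2(V_n-\alpha\bar c)+b\mu M\bar c .$$

Hence $V_n\le McR_n$. Since $r_n\le1/2$ and $b\ge1/2$,

$$R_n\le\tfrac12+\tfrac12e^{-S_n/4}\le1-S_n/10,\qquad \sqrt{R_n}\le1-S_n/20. \tag{22}$$

**Step 2: the difference from the reference.** Let $\mathbf y=\mathbf w-\mathbf f-\boldsymbol\xi$, so that $\mathbf y(n_0)=\mathbf q(n_0)$. We show that

$$\mathbf y(n+1)=(A_n-K_n)\mathbf y(n)-\kappa_n\mathbf h(n),\qquad K_n=\kappa_n\,\mathrm{diag}(\theta_i),$$

where $\theta_i\in[0,1]$ and $\mathbf h(n)$ are $\mathcal F_n$-measurable, and

$$|h_i|\le2\delta|y_i|+|\xi_i|\mathbf 1\{|\xi_i|>\delta\sigma\}+2\sqrt c\,e^{-\ell^2/16}+\sigma\mathbf 1\{i\text{ is weak}\}. \tag{23}$$

For a zero tap, $w_i=\xi_i+y_i$, and we need $\psi(w_i)-\tilde\psi(\xi_i)=\theta_iy_i+h_i$.

- If $|\xi_i|\le\delta\sigma$ and $|w_i|\le\sigma$, the mean value theorem allows $h_i=0$, because $0\le\psi'\le1$ on $[-\sigma,\sigma]$.
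- Otherwise take $\theta_i=e^{-w_i^2/2\sigma^2}$. Then $|h_i|=|\theta_i\xi_i-\tilde\psi(\xi_i)|\le|\xi_i|$. This suffices when $|\xi_i|>\delta\sigma$. In the remaining case $|w_i|>\sigma$, so $|y_i|\ge\sigma/2$ and $|\xi_i|\le2\delta|y_i|$.

For a nonzero tap, take $\theta_i=0$ and $h_i=\psi(w_i)$, so that $|h_i|\le\sigma$. This gives (23) if the tap is weak, if $|y_i|\ge\sigma/(2\delta)$, or if $|\xi_i|>\sigma$.

If none of these holds, put $a=\sigma/\sqrt c=\ell/\delta$. Then $|w_i|\ge2a\sigma-a\sigma/2-\sigma\ge a\sigma$, and so

$$|h_i|\le\sqrt c\,a^2e^{-a^2/2}\le2\sqrt c\,e^{-\ell^2/16}.$$

This proves (23). Combining it with (21) and (10),

$$G\|\mathbf h(n)\|_E\le\tfrac12\|\mathbf y(n)\|_E+\tfrac14\varepsilon\sqrt{Mc}. \tag{24}$$

**Step 3: the perturbed recursion still contracts.** Let $\mathbf p_t$ be $\mathcal F_t$-measurable with $\|\mathbf p_t\|_E=1$, and let $\mathbf p_{l+1}=(A_l-K_l)\mathbf p_l$. By (12), the norms $\|\mathbf p_l\|$ do not increase, and

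$$\sum_{l=t}^{t+L-1}\mathbf p_l^TK_l\mathbf p_l\le2(\|\mathbf p_t\|^2-\|\mathbf p_{t+L}\|^2).$$

Moreover,

$$\|\mathbf p_{t+L}-\Phi_{t+L,t}\mathbf p_t\|\le\sum_l\|K_l\mathbf p_l\|\le\Big(m\sum_l\mathbf p_l^TK_l\mathbf p_l\Big)^{1/2}.$$

So by (14), $\lambda=\|\mathbf p_{t+L}\|_E$ satisfies $\lambda\le1/2+2\sqrt{m(1-\lambda)}$. If $1-\lambda<1/(64m)$, this would give $\lambda<3/4$, a contradiction. Thus every $L$ steps contract by the factor $\lambda_*=1-1/(64m)$.

**Step 4: conclusion.** We have

$$\sum_{t=n_0}^{n-1}\kappa_t\lambda_*^{\lfloor(n-t-1)/L\rfloor}\le\min\Big\{\sum_{t=n_0}^{n-1}\kappa_t,\ 64m^2\Big\}\le GS_n .$$

Unrolling the recursion for $\mathbf y$ and using (24),

$$\|\mathbf y(n)\|_E\le\epsilon_0\sqrt{Mc}+S_n\Big(\tfrac12\max_{n_0\le t<n}\|\mathbf y(t)\|_E+\tfrac14\varepsilon\sqrt{Mc}\Big).$$

Since $\epsilon_0\le\varepsilon S_n/16$, induction gives $\|\mathbf y(n)\|_E\le\varepsilon S_n\sqrt{Mc}$ for all $n>n_0$. Therefore

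$$\sqrt{D_n/(Mc)}\le\sqrt{R_n}+\varepsilon S_n ,$$

which proves the MSD bound. By (22) and $\varepsilon\le1/25$, the right side is at most $1-S_n/100$. By (15),

$$\sqrt{D_n'/(Mc)}\ge1-\epsilon_0\ge1-S_n/400 .$$

Hence $D_n<D'_n$. ∎

### D. Proof of Proposition 3.1

**(i)** If a product of the $A_t$ preserves the norm of a vector, that vector is orthogonal to every regressor involved. So a spanning pattern gives a product of norm less than 1. There are finitely many patterns, so each window of length $T$ contracts uniformly in conditional mean square. Iterating gives (4).

**(ii)** The matrix $E\Phi_{n,t+1}^T\Phi_{n,t}$ commutes with the cyclic shift, so its diagonal is constant.

**(iii)** Put $Z_t=\sum_{l=0}^{t-1}(\mathbf u(l)\mathbf u(l)^T-I)$. We first show that, for a fixed unit vector $\mathbf a$,

$$E\|Z_t\mathbf a\|^2\le2Mt,\qquad E(\mathbf u(t)^TZ_t\mathbf a)^2\le4Mt. \tag{25}$$

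Distinct square-free monomials in the symbols are orthonormal. So if each monomial occurs at most $N$ times in a sum, the second moment is at most $N$ times the sum of the squared coefficients.

The $j$-th entry of $Z_t\mathbf a$ is $\sum_{l<t}\sum_{i\ne j}a_iu(l-j)u(l-i)$. Each monomial occurs at most twice, which gives the first bound.

The terms of $\mathbf u(t)^TZ_t\mathbf a$ are $a_iu(t-j)u(l-j)u(l-i)$, with $l<t$ and $i\ne j$. Each cubic monomial occurs at most three times, so the cubic terms contribute at most $3Mt$. The other terms have $j=i+t-l$ and equal $a_iu(2l-t-i)$. Each linear monomial occurs at most $M$ times, so these contribute at most $Mt$. This proves (25). By time reversal, the second bound also holds when the sum runs over the $t$ regressors following a given one.

**The bound on $\tau$.** Shift time, and condition on all regressors before time $-2M$. Fix a unit vector $\mathbf x$, and put

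$$T=\lceil1/\mu\rceil\ge M,\qquad \mathbf x_t=\Phi_{t,-2M}\mathbf x,\qquad o_t=\mathbf u(t)^T\mathbf x_t,\qquad \gamma=1-E\|\mathbf x_T\|^2 .$$

Then $\mu E\sum_{t=-2M}^{T-1}o_t^2\le\gamma$. The vector $\mathbf a=\mathbf x_{-M}$ is independent of all $\mathbf u(t)$ with $t\ge0$, and $E\|\mathbf a\|^2\ge1-\gamma$. For $0\le t<T$,

$$\mathbf a=(\mathbf a-\mathbf x_0)+\mathbf x_t+\mu\sum_{0\le l<t}o_l\mathbf u(l).$$

Take the inner product with $\mathbf u(t)\mathbf u(t)^T\mathbf a$ and sum over $t$:

$$\sum_{t=0}^{T-1}(\mathbf u(t)^T\mathbf a)^2=(\mathbf a-\mathbf x_0)^T(TI+Z_T)\mathbf a+\sum_{l=0}^{T-1}o_l\,\mathbf u(l)^T\Big(I+\mu\sum_{l<t<T}\mathbf u(t)\mathbf u(t)^T\Big)\mathbf a .$$

By (25), $\|(TI+Z_T)\mathbf a\|_E\le3T$. The factor multiplying $o_l$ has root mean square at most $1+\mu(T-1)+2\mu\sqrt{M(T-1)}\le4$. Taking expectations and dividing by $T$,

$$1-\gamma\le3\|\mathbf a-\mathbf x_0\|_E+4\sqrt\gamma. \tag{26}$$

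Let $U$ be the Toeplitz matrix with rows $\mathbf u(t)^T$, $-M\le t<0$. It is independent of the conditioning. We have $\|\mathbf a-\mathbf x_0\|\le2$ and

$$\|\mathbf a-\mathbf x_0\|^2\le\mu^2\|U\|^2\sum_{t=-M}^{-1}o_t^2 .$$

The norm of $U$ is at most the maximum modulus of the trigonometric polynomial formed from its $2M-1$ independent signs. By the Salem–Zygmund inequality [13], this maximum is at most $C\sqrt{M\ln M}$, except with probability at most $1/400$. Hence

$$\|\mathbf a-\mathbf x_0\|_E\le C\sqrt{\gamma\mu M\ln M}+1/10 .$$

Substituting in (26) gives $\gamma\ge1/(C(1+\mu M\ln M))$. The window has length $2M+T\le4/\mu$, and iteration gives the bound on $\tau$.

**The bound on $\Gamma$.** Put

$$\boldsymbol\delta_t=\Phi_{t,0}\mathbf e_i-(1-\mu)^t\mathbf e_i,\qquad \mathbf k_t=\mu(1-\mu)^{t-1}Z_t\mathbf e_i .$$

Their sum $\mathbf y_t$ satisfies $\mathbf y_0=0$ and

$$\mathbf y_{t+1}=A_t\mathbf y_t+\mu\big(\mathbf u(t)^T\mathbf k_t\big)\mathbf u(t)-\mu\mathbf k_t .$$

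By linearity, (13) with $\bar\kappa=0$, and (25),

$$\|\mathbf y_t\|_E\le\Big(\mu\sum_{l\ge1}E(\mathbf u(l)^T\mathbf k_l)^2\Big)^{1/2}+\mu\sum_{l\ge1}\|\mathbf k_l\|_E\le(2+\sqrt2)\sqrt{\mu M}.$$

Also $\|\mathbf k_t\|_E\le\sqrt{2\mu M}$, so $\|\boldsymbol\delta_t\|_E\le5\sqrt{\mu M}$.

By stationarity and (14), the term of $\omega_i$ with $n-t-1=l$ differs from $(1-\mu)^{2l+1}$ by at most

$$5\sqrt{\mu M}\,\big(2^{-\lfloor l/L\rfloor}+(1-\mu)^l\big).$$

Summing and using $1/\mu\le3L$ gives $|\omega_i-\omega_k|\le CJ\sqrt{\mu M}$. The lower bound in (16) completes the proof. ∎
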